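# Position Coupling Needs Two Levels for Arithmetic and Θ(√D) Levels in Dimension D

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level *Position Coupling* helps Transformers length-generalize by giving each token several position IDs. Cho et al. (2025) use one level for parity, two for multi-operand addition, and three for multiplication. We ask how many levels one model needs in order to work at all lengths, when its attention sees the IDs only through bounded differences. For 1-layer Transformers, we prove that their addition and multiplication scratchpads each need exactly two. We then answer the question, up to a constant factor, for local tasks on every family of bounded-degree graphs. If the family has asymptotic dimension $D$, as $D$-dimensional arrays do, the worst-case number of levels lies between $\sqrt{D/2}$ and $12\sqrt D$. Our lower bounds hold for every ID assignment, width, and number of heads. Finally, with three layers, two levels suffice for fixed-stencil tasks on arrays of any dimension.

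## 1 Introduction

Whether a Transformer extrapolates to longer inputs depends heavily on how positions are encoded. Position Coupling (Cho et al., 2024; McLeish et al., 2024) replaces the running index by IDs that follow the structure of the task. The tokens needed for a prediction then lie at small ID differences, however long the input is.

Cho et al. (2025) extend this method to several *levels* of IDs and combine it with scratchpads. Their addition scheme has one level for digit significance and another for the operand index. Their multiplication scheme adds a third. They design these schemes by hand and leave a general design principle to future work.

In this paper, we ask: *what determines the number of levels a task needs?* A natural guess is that each index of the computation needs its own level, so that a $D$-dimensional array needs $D$ levels. We show that the right order is $\sqrt D$.

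The saving comes from a different use of the levels. In the construction of Cho et al. (2025), a head selects the tokens that match in *all* the levels it consults. Since the levels' contributions to a logit are added, a head can also select a token that matches in *at least one* level. Different pairs of tokens can then meet in different levels.

### 1.1 Summary of Contributions

- We prove that a 1-layer Transformer needs exactly two levels for each of the addition and multiplication scratchpads of Cho et al. (Theorem 3.1). In particular, we construct a 1-layer multiplier for all pairs of operand lengths that does without their third level.
- We give a general principle for 1-layer models. The number of levels needed for all local tasks on a layout is, up to a constant factor, the square root of the layout's asymptotic dimension (Theorem 4.1).
- We show that depth can replace levels. On arrays, the tasks behind our lower bound need only two levels once the model has three layers (Theorem 5.1).

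## 2 Preliminaries

**Tasks.** An instance is a sequence $\sigma_0\sigma_1\cdots$ of the form `BOS [query]=[response] EOS` over a finite vocabulary. Its *shape*, such as the operand length and count, fixes its length and the locations of its non-digit tokens. A *reader* is a position from which a response token or EOS is predicted.

**Couplings.** An *$L$-level coupling*, where $L\ge1$, gives each position $t$ an ID vector $p(t)\in(\mathbb Z\cup\{\bot\})^L$ that depends only on $t$ and the shape. The symbol $\bot$ marks an unused slot, for which Cho et al. write 0. All IDs of BOS are $\bot$.

Fix a *range* $r\ge1$. The *relation* of position $s$ to position $t$ in level $\ell$ is:

- *null*, if $p_\ell(s)=\bot$;
- the difference $p_\ell(s)-p_\ell(t)$, if both IDs are integers and differ by at most $r$, in which case $s$ is *near* $t$;
- *far*, otherwise.

**Models.** A *model* is a decoder-only softmax Transformer with a finite range, in which IDs enter only through the attention logits. The logit from $t$ to $s$ is a function of their hidden states and their $L$ relations, multiplied by $\log(t+2)$. A model *solves* a task if one set of weights, with greedy decoding, is correct on every instance of every shape.

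This idealization follows Huang et al. (2025). Random training offsets encourage dependence on ID differences alone, and short training sequences display only small differences. Some such restriction is needed: two IDs $i,j<P$ can always be merged into the single ID $i+Pj$, but the attention pattern then depends on the size bound $P$.

Our lower bounds use just one property of the architecture, which holds because attention is a sum over positions.

**Swap principle.** *In a 1-layer model, the prediction at $t$ does not change if we swap the tokens at two earlier positions that have the same relations to $t$.*

Our constructions use *lookups*. A lookup consists of an integer $\theta\ge1$ and functions $\phi_1,\dots,\phi_L$ from relations to $\{0,1\}$, with $\phi_\ell(\text{far})=0$. From $t$, it *finds* a position $s\in[1,t]$ if
$$\sum_{\ell=1}^L\phi_\ell(\text{relation of $s$ to $t$ in level }\ell)\ge\theta .$$

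**Lemma 2.1.** *Suppose that the hidden states are one-hot codes over a finite set, with a separate code for BOS. Suppose that each of $H$ lookups finds at most one position from each $t$. Then one layer with $H$ heads can compute, as a one-hot code, any fixed function of the state at $t$ and the $H$ states found. A failed lookup returns "none".*

Appendix A gives the proof. It also shows that, for IDs of size at most $P$, lookups can be implemented by absolute embedding tables of dimension $O(\log P)$, as in Cho et al.

### 2.1 Related Works

**Theory of Position Coupling.** Cho et al. (2024) construct models for two-operand addition and for multiplication by a 2-digit number. Cho et al. (2025) construct a 1-layer model for multi-operand addition and study general multiplication experimentally. We borrow two of their devices: BOS as an attention sink, and recovering a carry from the last output digit. Golowich et al. (2025) prove that an abstraction of Position Coupling yields length generalization on sparse tasks. These works do not determine how many levels are needed.

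**Limits of length generalization.** Huang et al. (2025) and Han et al. (2026) prove impossibility results when positions carry the ordinary running index. Their hard examples include copying, which a suitable coupling makes easy. Our lower bounds must hold against every coupling. Scratchpad length is a separate resource, studied by Amiri et al. (2025) and Baliga and Kim (2026).

**Dimension and covers.** Asymptotic dimension is due to Gromov (1993); see Bonamy et al. (2024) for graph families. Our geometric problem resembles that of *tree covers*, in which each distance must be approximated by one of a few trees. Chen et al. (2025, 2026) prove lower bounds for tree covers. Their approach of finding a nearby pair that all trees separate is the closest precedent for our lower bound. Chervonenkis and Kupavskii (2026) show that $\mathbb R^D$ needs exactly $D$ trees. A tree must serve all distance scales at once, whereas a coupling serves one scale, and we show that this lowers the answer to order $\sqrt D$.

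## 3 Warm-up: Addition and Multiplication Need Exactly Two Levels

We keep the token sequences of Cho et al. (2025) and vary only the IDs. Their addition scratchpad lists the reversed cumulative sums, as in `057+048+096=000>750>501>102`. Their multiplication scratchpad lists the reversed partial products (stage 1), followed by the reversed cumulative sums of the shifted products (stage 2).

**Theorem 3.1.** *Each of these two tasks is solved by a 1-layer model with a 2-level coupling. Neither is solved by a 1-layer model with a 1-level coupling.*

Sufficiency for addition is due to Cho et al. All four statements are proved in Appendix B. Our coupling for $37\times925$ is as follows.

| Tokens | `37` | `*` | `925` | `=581` | `+470` | `+333` | `=58100` | `>52900` | `>52243` |
|---|---|---|---|---|---|---|---|---|---|
| Level 1 | 2, 1 | 6 | ⊥ | 0…3 | 0…3 | 0…3 | 0…5 | −1…4 | −2…3 |
| Level 2 | ⊥ | ⊥ | 12, 8, 4 | 5 | 9 | 13 | 7 | 11 | 15 |

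The original third level shifts each partial product forward to align it with the running sum. We instead shift the running sum backward in the first level. The token `*` marks where the first running sum ends. The resulting model has nine heads and range 4.

## 4 The Number of Levels for General Local Tasks

### 4.1 Setup: Layouts & Asymptotic Dimension

The scratchpads above let each prediction depend on a fixed number of tokens. Accordingly, we call a task *sparse* if there are a constant $H$ and a fixed rule $F$ such that, at every reader $t$,
$$\sigma_{t+1}=F\big(\sigma_t,\sigma_{f_1(t)},\dots,\sigma_{f_H(t)}\big).$$
Each *target* $f_h(t)$ depends only on $t$ and the shape. It is either a position in $[1,t-1]$ or undefined, in which case $F$ receives "none".

A *layout* $\mathcal G$ is a family of finite graphs with a common degree bound. A sparse task is *local on $\mathcal G$* if, for each shape, its non-BOS positions can be placed on the vertices of some $G\in\mathcal G$ so that:

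1. each vertex holds a bounded number of positions;
2. each target lies within a bounded distance $w$ of its reader.

Throughout, "bounded" means bounded independently of the shape and of $G$. For example, the parity scratchpad is local on paths, and the addition scratchpad is local on square grids. Convolution, pooling, and fixed-stencil recurrences over a finite alphabet are local on $D$-dimensional grids.

Let $\operatorname{lev}(\mathcal G)$ be the least $L$ such that every task local on $\mathcal G$ is solved by some 1-layer model with some $L$-level coupling.

Given a vertex coloring, join two vertices if they have the same color and lie within distance $\lambda$. Call the resulting components *$\lambda$-clusters*. The *asymptotic dimension* of $\mathcal G$ is the least $D$ such that, for every $\lambda$, the graphs in $\mathcal G$ have $(D+1)$-colorings with $\lambda$-clusters of bounded size. It equals $D$ for the grids $[n]^D$. It is at most 1 for trees, at most 2 for planar graphs, and infinite for expanders (see Bonamy et al., 2024).

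### 4.2 Theoretical Analysis on 1-Layer Transformers

**Theorem 4.1.** *If $\mathcal G$ has asymptotic dimension $D$ with $1\le D<\infty$, then*
$$\sqrt{D/2}\;\le\;\operatorname{lev}(\mathcal G)\;\le\;\min\{D+1,\;12\sqrt D\}.$$
*If its asymptotic dimension is infinite, no finite number of levels suffices for all local tasks.*

Thus two levels serve every local task on bounded-degree trees, and three serve every local task on bounded-degree planar graphs. These counts do not depend on how many tokens each step reads. The proofs are in Appendices C and D.

**Why $O(\sqrt D)$ levels suffice.** Tile $\mathbb Z^D$ by large cubes, and shift the tiling along the diagonal to obtain many tilings. Call a tiling *unsafe* at a point that lies close to one of its walls. Each coordinate of a point makes at most one tiling unsafe, so at most $D$ tilings are unsafe there. Using one tiling per level therefore gives $D+1$ levels.

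To do better, arrange $O(D)$ tilings in a table with $O(\sqrt D)$ rows and columns, with one column per level. A reader picks a mostly safe row and takes its IDs from that row. A nearby token does not know which row was picked, so it spends one level on a safe entry of *each* mostly safe row. The two tokens then share a cube in some level.

**Why fewer levels fail.** The hard task is *gated pooling* of radius $w$. Its shape is a graph $G\in\mathcal G$ with a fixed vertex order. The query lists a bit $a_v$ for each vertex, and then a gate bit $g_v$ for each vertex. The response lists
$$o_u=g_u\cdot\max\{a_v:\operatorname{dist}(u,v)\le w\}.$$
Every reader in a ball must distinguish the bit at the center from all distant bits. In each level, only $O(L)$ short ID intervals can each contain an $\Omega(1/L)$ fraction of these readers. We show that these $O(L^2)$ popular intervals locate the ball up to boundedly many choices. This produces a coloring with $2L^2+1$ colors and bounded clusters, so $D\le2L^2$.

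## 5 Depth Can Replace Levels

A sparse task has *boundedly many strides* if, for each shape, the differences $t-f_h(t)$ take a bounded number of values. The values themselves may grow with the shape. This holds for fixed-stencil tasks on arrays written in lexicographic order, including gated pooling on $[n]^D$.

**Theorem 5.1.** *Every sparse task with boundedly many strides is solved by a 3-layer model with a 2-level coupling.*

With Theorem 4.1, this shows that for every $L$ some task is solved with three layers and two levels, but not with one layer and $L$ levels.

The extra layers let neighboring tokens divide the work. The first layer gathers short stretches of the sequence. In the second, each token fetches at most one distant stretch. In the third, a reader collects what its predecessors fetched. The proof is in Appendix E.

## 6 Conclusion

A 1-layer Transformer needs exactly two levels for the addition and multiplication scratchpads of Cho et al. For local tasks on a layout of asymptotic dimension $D$, it needs $\Theta(\sqrt D)$ levels in the worst case. For stencil tasks on arrays, three layers remove the dependence on dimension.

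**Limitation.** Our results concern what bounded-range models can represent, and we have not tested whether training finds these solutions. The coupling in Section 3 is simple, but the general construction uses nonconsecutive IDs and a very large constant range. Theorem 4.1 also excludes tasks in which one token is read unboundedly often, which is why multiplication has a separate proof.

## A Implementing Lookups: Proof of Lemma 2.1

Use one head per lookup. Before scaling by $\log(t+2)$, give each position $s\ge1$ the logit $C\sum_\ell\phi_\ell$, and give BOS the logit $C(\theta-\frac12)$. The position found, or BOS if none is found, leads all others by at least $C/2$. The other positions thus have total attention weight at most $t(t+2)^{-C/2}$. For a large constant $C$, this is at most $1/(4H)$ for all $t$.

Each head copies states into its own block of coordinates. For a candidate tuple of $H+1$ states, let $x$ be the sum of the $H+1$ corresponding coordinates. Then $x\ge H+\frac34$ for the correct tuple, and $x\le H+\frac14$ for every other tuple. Hence
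$$2\,\mathrm{ReLU}(x-H-\tfrac14)-2\,\mathrm{ReLU}(x-H-\tfrac34)$$
is the exact indicator of that tuple. A linear map of these indicators writes the desired code into fresh coordinates. ∎

**Absolute embeddings.** For any constant $\varepsilon>0$, there are unit vectors $v_p$, for $|p|\le P+r$, in dimension $O(\log P)$ whose pairwise inner products have magnitude at most $\varepsilon$. Normalized random sign vectors have this property. At ID $p$, let the level-$\ell$ table store the key $v_p$ and, for each head, the query $\sum_{|\delta|\le r}\phi_\ell(\delta)v_{p+\delta}$. One further coordinate flags $\bot$. For small $\varepsilon$, every score changes by less than $1/8$, and the same proof applies with a larger $C$.

## B Arithmetic Tasks: Proof of Theorem 3.1

Digits are numbered from the least significant, starting at 1. In a response, the delimiter before a number counts as its digit 0.

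### B.1 Formal Construction with Two Levels

The lookup $(\delta_1,\delta_2)$ asks for these two relations, with threshold 2, where $\bot$ stands for null. In the couplings below, each lookup used finds at most one position. In arithmetic expressions, non-digit tokens and failed lookups have value 0.

Let $\sigma$ be the current digit. Let $u$ and $u'$ be the totals of the current and next columns before carries. All carries are below 10, so the carry into the current column is $\gamma=(\sigma-u)\bmod10$. The next digit is
$$\big(u'+\lfloor(u+\gamma)/10\rfloor\big)\bmod10.\tag{1}$$

**Multiplication.** Let the operands have digits $a_1,\dots,a_M$ and $b_1,\dots,b_N$. For the $j$-th number of each stage, write $c_{i,j}$ ($0\le i\le M+1$) for the stage-1 tokens and $e_{k,j}$ ($0\le k\le M+N$) for the stage-2 tokens. Give `*` the ID $(M+N+1,\bot)$, and assign
$$a_i:(i,\bot),\qquad b_j:(\bot,4j),\qquad c_{i,j}:(i,4j+1),\qquad e_{k,j}:(k-j+1,4j+3).$$
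The lookup $(\bot,-1)$ succeeds exactly in stage 1, where it finds $b_j$.

- *Reader $c_{i,j}$.* The lookups $(0,\bot)$ and $(1,\bot)$ give $a_i$ and $a_{i+1}$. The number is complete exactly when the current token is a digit and $(0,\bot)$ fails. In that case, output `+` if $(\bot,3)$ finds $b_{j+1}$, and `=` if it fails. Otherwise apply (1) with $u=a_ib_j$ and $u'=a_{i+1}b_j$.
- *Reader $e_{k,j}$.* Put $i=k-j+1$. The lookups $(0,-2)$, $(1,-2)$, $(1,-4)$, $(2,-4)$ give $c_{i,j}$, $c_{i+1,j}$, $e_{k,j-1}$, $e_{k+1,j-1}$. The number is complete exactly when $(1,\bot)$ finds `*`, or when $(1,-4)$ succeeds and $(2,-4)$ fails. In that case, output `>` if $(\bot,1)$ finds $b_{j+1}$, and EOS if it fails. Otherwise apply (1) with $u=c_{i,j}+e_{k,j-1}$ and $u'=c_{i+1,j}+e_{k+1,j-1}$.

Lemma 2.1 implements these nine lookups in one layer.

**Addition.** Give digit $i$ of operand $j$ the ID $(i,2j)$. Give digit $i$ of cumulative sum $j\ge0$ the ID $(i,2j+1)$, and give `+` the ID $(\bot,\bot)$. A number is complete exactly when both $(1,-1)$ and $(1,1)$ fail. Then output `>` if $(0,1)$ succeeds, and EOS if it fails. Otherwise apply (1), taking $u$ from $(0,-1),(0,-2)$ and $u'$ from $(1,-1),(1,-2)$.

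### B.2 One Level Fails for Multiplication

Fix a 1-level coupling $p$ and a correct 1-layer model of range $r$.

**Lemma B.1.** *Let $s_1,\dots,s_k$ and $t_1,\dots,t_k$ be positions such that $s_i$ and $s_{i'}$ have different relations to $t_i$ whenever $i<i'$. Then the IDs of the $s_i$ are distinct, and $s_i$ is near $t_i$ for all but at most $2r+4$ indices $i$.*

*Proof.* Equal IDs give equal relations, so the IDs are distinct. Suppose that $p(s_i)\ne\bot$ and $i\le k-2r-3$. Among $s_{i+1},\dots,s_k$, at most $2r+1$ are near $t_i$ and at most one is null. One of them is therefore far, so $s_i$ is near. ∎

Take $M=N=n+1$. For $i,j\le n$, consider the product
$$(10^n+10^{i-1})\times(10^n+10^{j-1}).$$
Here $c_{i,j}=1$, and all earlier response digits are 0. Swap $a_i$ with $a_{i'}$ for some $i<i'\le n$, or swap $b_j$ with $b_{j'}$ for some $j<j'\le n$. The earlier response digits stay 0, but $c_{i,j}$ becomes 0.

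By the swap principle, Lemma B.1 applies to the $a_i$ for each fixed $j$, and to the $b_j$ for each fixed $i$. For all but $2(2r+4)n$ pairs $(i,j)$, both $a_i$ and $b_j$ are therefore near the reader that predicts $c_{i,j}$. Their IDs then differ by at most $2r$. Since the $a_i$ have distinct IDs, at most $(4r+1)n$ pairs satisfy this. Thus $n\le8r+9$, which fails for large $n$.

### B.3 One Level Fails for Addition

Again fix a 1-level coupling and a correct model of range $r$. As in the construction of Cho et al., shape $(n,m)$ allows any $m$ operands in $[0,10^n)$. For a *cell* $(j,i)\in[m]\times[n]$, let $A(j,i)$ be the position of digit $i$ of operand $j$. Let $R(j,i)$ be the reader that predicts digit $i$ of cumulative sum $j$. That digit is then written at $R(j,i+1)$.

**Step 1: cells have distinct IDs.** Put a single 1 in the query at $A(j,i)$. Moving it to a lexicographically later cell preserves the response up to $R(j,i)$ but changes the next digit. By Lemma B.1, the map $\pi(j,i)=p(A(j,i))$ is injective, and $A(j,i)$ is near $R(j,i)$ for all but $2r+4$ cells.

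For large $n$ and $m$, there is an arbitrarily large square of cells that avoids these exceptions and the row $j=m$. We work inside such a square. The side length needed below depends only on $r$.

**Step 2: some nonzero digit must be near.** Suppose that $R(j,i)$ holds 0 and must predict a nonzero digit. Suppose also that the prefix has at most $2r+3$ nonzero digits, all at positions $A(\cdot)$ or $R(\cdot)$ of cells in the square. We claim that one of them is near $R(j,i)$.

Otherwise all are far. For large $n$, we can swap them into far positions of the last operand. The result is a valid prefix of an instance in which only the last operand is nonzero. Its next digit is 0, contradicting the swap principle.

**Step 3: two kinds of moves.** Let $C=2r+2$. From each cell $(j,i)$ we find two moves, each changing $\pi$ by at most $3r$.

- Choose $k\in[C]$ with $A(j-k,i)$ far from $R(j,i)$, and put a single 1 there. The other nonzero digits of the prefix are at $R(j-k',i+1)$ for $k'\in[k]$. Step 2 gives a *forward move* to a cell $(j-k',i+1)$ with $k'\in[C]$.
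- Put a 5 at each of $A(j-1,i-1)$ and $A(j,i-1)$. The only other nonzero digit of the prefix is at $R(j-1,i)$, and the next digit is the carry 1. Step 2 gives a *side move* to one of $(j-1,i-1)$, $(j,i-1)$, $(j-1,i)$.

**Step 4: the moves reach too many cells.** Let $E=36r+3$ and $K=3(2C+2)^E$. From a cell in column $i_0$, make $K$ forward moves. They visit cells $(g(i),i)$ for $i_0\le i\le i_0+K$, where $1\le g(i)-g(i+1)\le C$. Define the *depth* of a cell $(j,i)$ as $g(i)-j$. A side move raises the depth by between 1 and $C+1$, and lowers the column by 0 or 1.

Fix $T=(2C+2)^e$ with $e\in[E]$. From each visited cell in the columns $i_0+3T,\,i_0+6T,\dots,i_0+K$, make $2T$ side moves and keep the last $T$ cells. These paths occupy disjoint sets of columns, so we keep $K/3$ distinct cells. Their depths lie in $(T,(2C+2)T]$, so different values of $e$ give different cells.

In total we keep $EK/3=12rK+K$ cells. Each is at most $2K$ moves from the start, so $\pi$ takes at most $12rK+1$ values on them. This contradicts injectivity. ∎

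## C Formal Construction for Theorem 4.1

Fix a task that is local on $\mathcal G$ with distance bound $w\ge1$.

### C.1 Many Tilings, Few of Them Unsafe

The following lemma is a version of the Kolmogorov–Ostrand covering argument (Ostrand, 1965).

**Lemma C.1.** *Fix $Z\ge1$. Each $G\in\mathcal G$ has maps $\nu_1,\dots,\nu_Z$ on its vertices, with fibers of bounded size, and sets $U(v)\subseteq U^+(v)\subseteq[Z]$ with $|U^+(v)|\le D$, such that whenever $\operatorname{dist}(u,v)\le w$:*

1. *$U(v)\subseteq U^+(u)$;*
2. *$\nu_z(u)=\nu_z(v)$ for every $z\notin U(v)$.*

*Proof.* Put $\Delta=4Dw+1$ and $R=Z\Delta$. Choose a coloring with colors $0,\dots,D$ whose $(2R+w)$-clusters have bounded size. Define
$$\omega_c(v)=\max\{0,\;R-\operatorname{dist}(v,\text{color }c)\},\qquad\Omega_c=\omega_0+\dots+\omega_c.$$
Every vertex has a color, so $\Omega_D\ge R$.

For $z\in[Z]$, take the least $c$ with $\Omega_c(v)\ge z\Delta$. Then $\omega_c(v)>0$, so some vertex of color $c$ lies within distance $R$ of $v$. All such vertices belong to one cluster, which we call $\nu_z(v)$. Each fiber lies within distance $R$ of a cluster, and hence has bounded size.

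Let $U(v)$ consist of those $z$ for which $|\Omega_c(v)-z\Delta|\le Dw$ for some $c<D$. Define $U^+(v)$ in the same way with $2Dw$. Each $c<D$ contributes at most one element, so $|U^+(v)|\le D$.

If $\operatorname{dist}(u,v)\le w$, then $|\Omega_c(u)-\Omega_c(v)|\le Dw$ for all $c<D$, which proves part 1. For $z\notin U(v)$, it also shows that $u$ and $v$ select the same color. Their nearby vertices of that color are within distance $2R+w$ of each other, which proves part 2. ∎

### C.2 Covering All Nearby Pairs

**Lemma C.2.** *For some $L\le\min\{D+1,12\sqrt D\}$, each $G\in\mathcal G$ has $L$ vertex partitions, with parts of bounded size, such that any two vertices within distance $w$ share a part in at least one partition.*

*Proof.* For $L=D+1$, take the fibers of the maps in Lemma C.1 with $Z=D+1$.

For the other bound, we adapt the row-and-column idea behind quorum systems (Maekawa, 1985). Let $q$ be the least power of two with $q^2\ge2D$. Put $L=4q$, so that $L<8\sqrt{2D}<12\sqrt D$.

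Identify the $L$ levels with the elements of a vector space over $\mathbb F_2$. Choose $q$ distinct nonzero linear functionals, and let $W_b$ be the set on which the $b$-th equals 1. Then
$$|W_b|=2q,\qquad|W_b\setminus W_{b'}|=q\quad(b\ne b').$$
Apply Lemma C.1 with the index set $\{(b,\ell):b\in[q],\ \ell\in W_b\}$. Call the indices with first coordinate $b$ *row $b$*. Each vertex $v$ assigns indices to levels as follows.

1. It chooses a *home row* $\beta=\beta(v)$ containing at most $q-\beta$ elements of $U^+(v)$. Such a row exists, since otherwise $|U^+(v)|\ge q(q+1)/2>D$. It assigns $(\beta,\ell)$ to every level $\ell\in W_\beta$.
2. It visits, in increasing order, each row $b\ne\beta$ containing at most $q-b$ elements of $U(v)$. It picks an unused level $\ell\in W_b\setminus W_\beta$ with $(b,\ell)\notin U(v)$, and assigns $(b,\ell)$ to that level. This is possible because at most $(q-b)+(b-1)<q$ candidates are excluded.

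In a level with assigned index $z$, the vertex receives the label $(z,\nu_z(v))$. In an unused level, it receives a label of its own. Equal labels define the parts, which have bounded size.

Now let $\operatorname{dist}(u,v)\le w$ and $b=\beta(u)$. Since $U(v)\subseteq U^+(u)$, row $b$ contains at most $q-b$ elements of $U(v)$. Therefore $v$ has assigned some index $(b,\ell)\notin U(v)$: in step 1 if $\beta(v)=b$, and in step 2 otherwise. The vertex $u$ assigned the same index to level $\ell$ in step 1. By Lemma C.1, their labels in that level agree. ∎

### C.3 Coupled Position IDs

In each level, group together the positions whose vertices lie in the same part. Groups have bounded size, and each reader shares a group with each of its targets in some level.

The *pattern* of a group consists of its size and all triples $(i,i',h)$ such that its $i'$-th position is the $h$-th target of its $i$-th position. Only finitely many patterns occur over all shapes. For every pattern $\rho$ and every index $i$ in it, choose a different power of two $\kappa(\rho,i)$. Let $r$ be the largest of these.

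In each level, number the groups consecutively. Give the $i$-th position of group $g$, with pattern $\rho$, the ID
$$2rg+\kappa(\rho,i).$$
Positions in different groups are then far from each other. For each $h$, put
$$\Phi_h=\{\kappa(\rho,i')-\kappa(\rho,i):(i,i',h)\text{ is a triple of a pattern }\rho\}.$$
A nonzero difference of two powers of two determines both powers. So if the relation of $s$ to $t$ lies in $\Phi_h$ in some level, then $s=f_h(t)$. Conversely, $f_h(t)$ has such a relation in any level where it shares a group with $t$.

The lookup with $\phi_\ell=\mathbf 1_{\Phi_h}$ and $\theta=1$ thus finds exactly $f_h(t)$. Lemma 2.1, applied to the rule $F$, proves the upper bound. ∎

## D Lower Bound in Theorem 4.1

Gated pooling is local on $\mathcal G$. Place $a_v$, $g_v$, and the reader that predicts $o_v$ at the vertex $v$. The reader that predicts EOS has no targets and can be placed anywhere.

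Suppose that $L$ levels suffice for gated pooling of every radius, and fix an integer $\lambda\ge1$. We construct colorings with $2L^2+1$ colors and $\lambda$-clusters of bounded size. This proves $D\le2L^2$, and so also settles the case $D=\infty$.

Choose $\eta>0$ and $\tau_0,\dots,\tau_{2L^2}$ so that the intervals $[\tau_c-\eta,\tau_c+\eta]$ are disjoint subsets of $\big(\frac1{2L+1},\frac1{2L}\big)$. Choose an integer $J$ with $2\sqrt{2L/J}\le\eta$, and put $w=J\lambda$. Take a coupling and a 1-layer model, of some range $r$, that solve gated pooling of radius $w$.

Fix $G\in\mathcal G$. Let $x(u)$ be the ID vector of the reader that predicts $o_u$, and let $y(v)$ be the ID vector of $a_v$.

### D.1 Separation

If $\operatorname{dist}(u,v)\le w<\operatorname{dist}(u,v')$, then
$$a_v\text{ and }a_{v'}\text{ have different relations to the reader of }o_u\text{ in some level}.\tag{2}$$
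To see this, set $g_u=a_v=1$ and all other query bits to 0. Swapping $a_v$ and $a_{v'}$ changes $o_u$ and leaves every other output at 0. The swap principle gives (2).

### D.2 Slowly Varying ID Histograms

Uniform averages over balls can change abruptly between neighboring vertices. We therefore average minimum-norm points instead, using an energy-increment argument.

In each level, divide $\mathbb Z$ into *bins* of $2r+1$ consecutive integers. Let $\chi(u)$ be the 0–1 vector, indexed by the bins of all levels, that marks the bins containing the non-null entries of $x(u)$. Then $\|\chi(u)\|_2^2\le L$.

Let $C_k(v)$ be the convex hull of $\{\chi(u):\operatorname{dist}(u,v)\le k\lambda\}$. Let $z_k(v)$ be its point of least norm, and put $e_k(v)=\|z_k(v)\|_2^2$. The sequence $e_k(v)$ is nonincreasing in $k$ and lies in $[0,L]$. Optimality of $z_{k+1}(v)$ gives
$$\|z-z_{k+1}(v)\|_2^2\le\|z\|_2^2-e_{k+1}(v)\qquad\text{for all }z\in C_{k+1}(v).$$

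If $\operatorname{dist}(v,v')\le\lambda$, then $C_{k-1}(v)\subseteq C_k(v')\subseteq C_{k+1}(v)$. Applying the inequality to both $z_k(v)$ and $z_k(v')$ yields
$$\|z_k(v)-z_k(v')\|_2\le2\sqrt{e_{k-1}(v)-e_{k+1}(v)}.$$
Define $z(v)=\frac1J\sum_{k=1}^Jz_k(v)$. The terms under the square root sum to at most $2L$. By Cauchy–Schwarz,
$$\|z(v)-z(v')\|_2\le2\sqrt{2L/J}\le\eta.\tag{3}$$
Moreover, $z(v)\in C_J(v)$. Hence $z(v)=\mathbb E_{u\sim\mu_v}\chi(u)$ for some distribution $\mu_v$ on the ball of radius $w$ about $v$.

### D.3 The Coloring

In each level, the coordinates of $z(v)$ sum to at most 1, so at most $2L$ of them exceed $1/(2L+1)$. There are at most $2L^2$ such coordinates in total. Some interval $[\tau_c-\eta,\tau_c+\eta]$ therefore contains no coordinate of $z(v)$. Color $v$ with such a $c$, and let $Q(v)$ be the set of bins whose coordinates exceed $\tau_c$.

By (3), two vertices of the same color within distance $\lambda$ have the same set $Q(v)$. Thus $Q(v)$ is constant on each $\lambda$-cluster. It remains to bound the number of vertices that share a given set $Q$.

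### D.4 Popular Bins Locate a Vertex

Let $Q(v)=Q$. Call level $\ell$ *light* at $v$ if $y_\ell(v)$ is an integer and $[y_\ell(v)-r,\,y_\ell(v)+r]$ meets no level-$\ell$ bin of $Q$. The *type* of $v$ records its light levels and the values $y_\ell(v)$ in all other levels. Since $Q$ has at most $2L$ bins per level, there are at most $(2+2L(4r+1))^L$ types.

In a light level, this interval meets at most two bins, and each has mass less than $1/(2L)$ under $\mu_v$. By a union bound over the levels, there is a vertex $u$ within distance $w$ of $v$ such that $a_v$ is far from the reader of $o_u$ in every light level.

Let $v_1,\dots,v_n$ have the same type and pairwise distances greater than $2w$. Choose such a vertex $u_i$ for each $v_i$. For $j\ne i$, (2) says that $a_{v_i}$ and $a_{v_j}$ have different relations to the reader of $o_{u_i}$. Their IDs agree outside the light levels. So $a_{v_j}$ must be near that reader in some light level.

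We finish with the standard polynomial method. In variables $Y_\ell$ indexed by the light levels, define
$$P_i(Y)=\prod_{\substack{\ell\text{ light}\\x_\ell(u_i)\ne\bot}}\ \prod_{\delta=-r}^{r}\big(Y_\ell-x_\ell(u_i)-\delta\big).$$
We have shown that $P_i(y(v_j))\ne0$ exactly when $i=j$. The polynomials are therefore linearly independent. Each has degree at most $2r+1$ in each variable, so $n\le(2r+2)^L$.

Taking $v_1,\dots,v_n$ to be maximal, we see that at most $(2r+2)^L$ balls of radius $2w$ cover all vertices of this type. These balls have bounded size, and the number of types is bounded. Hence every $\lambda$-cluster has bounded size. ∎

## E Formal Construction for Theorem 5.1

For a given shape, list the strides as $d_1,\dots,d_k$, repeating values so that $k$ is a constant. Put $W=2k$. Call positions congruent to $2j-1$ modulo $W$ *$j$-senders*, and positions congruent to $2j$ *$j$-receivers*.

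**Level 2.** Suppose $d_j>2W$. For a $j$-receiver $t$, let $g(t)$ be the unique integer congruent to $2j-1$ modulo $W$ in
$$[\,t-d_j+W,\ t-d_j+2W\,).$$
Then $g(t)<t$. If $g(t)\ge1$, give $t$ the ID $3g(t)+1$. Give every other position $t\ge1$ the ID $3t$. The lookup for difference $-1$ in this level finds $g(t)$ from each of these receivers, and fails elsewhere.

**The three layers.** Every layer keeps the current state and adds information to it.

1. Layer 1 adds the tokens at the preceding $2W$ positions.
2. Layer 2 adds the state at $g(t)$, where it is defined.
3. Layer 3 adds the states at the preceding $W$ positions.

Consider a reader $u$ with target $u-d_j\ge1$. If $d_j\le2W$, layer 1 supplies the target token. Otherwise let $t$ be the $j$-receiver in $(u-W,u]$. Then
$$u-d_j<g(t)<u-d_j+2W.$$
The target token therefore reaches $g(t)$ in layer 1, reaches $t$ in layer 2, and is available to $u$ in layer 3.

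Each target token occupies one of boundedly many fields of the collected state. Which field it occupies, or whether the target is undefined, depends only on $u$ and the shape. Encode this information for all $H$ targets as an *instruction* $\iota(u)\in[T]$, where $T$ is a constant. Put $\iota(u)=1$ at non-readers.

**Level 1.** Set $p_1(1)=0$ and
$$p_1(u)-p_1(u-1)=2WT+\iota(u).$$
For $1\le i\le2W$, the difference $p_1(u)-p_1(u-i)$ lies in $(2WTi,\,2WT(i+1)]$. These intervals are disjoint, and larger $i$ give differences beyond all of them. One lookup per $i$ therefore finds $u-i$, as layers 1 and 3 require.

A further $T$ lookups, one for each possible last gap, reveal $\iota(u)$. The feed-forward network of layer 3 selects the indicated fields and applies $F$. Lemma 2.1 implements all three layers. ∎
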